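\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{Short Proofs for the Orthogonality and Consistency of Robust Causal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average treatment effects are often estimated from scores that are insensitive to errors in the fitted nuisance functions. The Robust Causal Learning (RCL) method of Huang et al.\ rests on a theorem that gives such a score for every order of orthogonality. Its original proof differentiates the score, treats the derivatives case by case, and solves a triangular system. In this paper, we prove the theorem from one binomial expansion of the conditional mean of the score. The expansion gives at once i) the moment condition, ii) all the orthogonality relations, iii) the uniqueness of the coefficients, and iv) the exact bias. We also replace the long consistency proof for the RCL estimator by one bound on the probability that two units are assigned the same residual. Both proofs are self-contained and need fewer assumptions than the original statements.
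\end{abstract}

\section{Introduction}\label{sec:intro}
When a treatment cannot be randomized, its average treatment effect (ATE) has to be recovered from observational data. This requires an outcome model or a propensity score, and errors in these nuisance functions pass into the estimate. Double/Debiased Machine Learning \cite{chern} limits the damage with a score whose first derivatives in the nuisance functions have mean zero.

Mackey, Syrgkanis and Zadik \cite{mackey} extend this requirement to higher derivatives. In the partially linear model they reach order two with a polynomial in the treatment residual. Jin, Mackey and Syrgkanis \cite{jin} reach every order in that model by repeated integration and centering, and Bonhomme et al.\ \cite{bjnw} treat general moment conditions with finite-dimensional nuisance parameters. For the ATE, Huang et al.\ \cite{rcl} introduce the Robust Causal Learning (RCL) score. Their main theorem \cite[Theorem~1]{rcl}, which also appears in \cite{roml}, says that this score is orthogonal to any prescribed order. They then build an estimator by resampling residuals and argue that it is consistent. Both arguments are longer than they need to be.

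We give shorter ones, with three contributions.
\begin{enumerate}
\item[1.] We prove the main theorem of \cite{rcl}, for all orders and with its converse, from a single identity. No derivative of the score has to be computed and no system has to be solved.
\item[2.] The same identity gives the exact bias of the score.
\item[3.] We prove consistency of the RCL estimator from one second-moment bound, without the asymptotic theory of \cite{mackey}.
\end{enumerate}

The devices we use have earlier sources. Averaging a polynomial at a shifted argument is the idea behind the mean value property of Appell polynomials \cite{ta}. Orthogonality is phrased as the order of vanishing of the mean score in \cite{bjnw}. Writing an imputation estimator as a weighted sum over the observed units is standard in hot deck imputation \cite{kim} and in matching \cite{abadie}. No theorem from these works is needed below.

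Section~\ref{sec:prelim} fixes the model and the definitions. Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} compares the arguments with the earlier ones. Complete proofs are in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{The Problem Setup}
We work in the model of \cite{rcl}. A unit has covariates $\Z$, a treatment $D\in\{d^1,\dots,d^n\}$, and integrable potential outcomes $Y^1,\dots,Y^n$. The observed outcome $Y$ is $Y^i$ when $D=d^i$. Every ATE is a difference $\E[Y^i]-\E[Y^j]$, so it is enough to study one mean. Fix $i$, and write $\theta=\E[Y^i]$, $T=\mathbf{1}_{\{D=d^i\}}$ and $W=(Y^i,D,\Z)$.

\begin{assumption}[Model]\label{as:model}
There are functions $g$ and $\pi$, with $0<\pi<1$, such that almost surely
\begin{equation}\label{eq:model}
\begin{aligned}
Y^i&=g(\Z)+\xi, & \E[\xi\mid D,\Z]&=0,\\
T&=\pi(\Z)+\nu, & \E[\nu\mid \Z]&=0.
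\end{aligned}
\end{equation}
\end{assumption}

This assumption is in force throughout, and it gives $\theta=\E[g(\Z)]$. The true nuisance parameters are $\rho=(g,\pi)$, and $\varrho=(h,a)$ denotes a candidate for them. The local moments are
\[
\mu_q=\E[\nu^q\mid\Z],\qquad q\ge 0.
\]
They are finite because $|\nu|\le1$, and $\mu_0=1$, $\mu_1=0$. Expectations given $\Z$ are taken under the conditional law of $W$, and we often omit the argument $\Z$.

\subsection{Orthogonal Scores}
\begin{definition}[\textbf{\textit{Moment Condition}}]\label{def:moment}
A score $\psi(W,\vartheta,\varrho)$ satisfies the moment condition if $\E[\psi(W,\theta,\rho)]=0$.
\end{definition}

\begin{definition}[\textbf{\textit{Orthogonal Condition}}]\label{def:orth}
For $\alpha\in\mathbb{Z}_{\ge0}^2$, let $\mathbf{D}^\alpha=\partial_h^{\alpha_1}\partial_a^{\alpha_2}$ act on the values $h(\Z)$ and $a(\Z)$. A score satisfies the orthogonal condition of order $k$ if almost surely
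\begin{equation}\label{eq:orth}
\E[\mathbf{D}^\alpha\psi(W,\theta,\rho)\mid\Z]=0
\quad\text{for } 1\le\|\alpha\|_1\le k.
\end{equation}
\end{definition}

The range of $\alpha$ in \eqref{eq:orth} is the one used in the proof in \cite{rcl}. The definition printed there also admits $\alpha=0$. That case has to be read as the unconditional moment condition, since its conditional form would force $g(\Z)=\theta$ for the RCL score.

\section{The Main Results}\label{sec:main}
Section~\ref{sec:score} concerns the score, and Section~\ref{sec:est} concerns the estimator built from it.

\subsection{Orthogonality of the RCL Score}\label{sec:score}
Let $1\le k\le r$ be integers, and let $b_1,\dots,b_{k-1},b_r$ be functions of $\Z$ that do not vary with $\varrho$. Consider the score
\begin{subequations}\label{eq:score}
\begin{align}
\psi(W,\vartheta,\varrho)&=\vartheta-h-(Y^i-h)\,A(D,\Z;a),\\
A(D,\Z;a)&=b_r(T-a)^r+\sum_{q=1}^{k-1}b_q\big[(T-a)^q-\mu_q\big].
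\end{align}
\end{subequations}
Empty sums are zero.

\begin{theorem}[\textbf{\textit{RCL score}} \cite{rcl}]\label{thm:score}
Suppose $\mu_r\neq0$ a.s. The score \eqref{eq:score} satisfies the moment condition whenever $\psi(W,\theta,\rho)$ is integrable. It satisfies the orthogonal condition of order $k$ if and only if, almost surely, $b_r=1/\mu_r$ and
\begin{equation}\label{eq:rec}
b_q=-b_r\binom rq\mu_{r-q}-\sum_{u=1}^{k-1-q}b_{q+u}\binom{q+u}{q}\mu_u
\end{equation}
for $q=k-1,\dots,1$.
\end{theorem}

The score with these coefficients is the RCL score $\psi_{RCL}$. The statement in \cite{rcl} also imposes the regularity assumptions of \cite{chern,mackey}. Of these we keep only integrability, which Definition~\ref{def:moment} presupposes.

The whole proof is the following identity. If we move the nuisance values to $h=g+s$ and $a=\pi-t$, then
\begin{equation}\label{eq:key}
\E[\psi(W,\theta,\varrho)\mid\Z]=\theta-g+\sum_{q=0}^{r}c_q\,s\,t^q,
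\end{equation}
where, with $b_j=0$ for $k\le j<r$,
\begin{equation}\label{eq:c}
c_0=b_r\mu_r-1,\quad
c_q=\sum_{j=q}^{r}\binom jq b_j\mu_{j-q}\ \ (q\ge1).
\end{equation}
Orthogonality says that \eqref{eq:key} has no terms of degree $1,\dots,k$. The formulas in the theorem are the equations $c_0=\dots=c_{k-1}=0$ written out. The remaining terms are the bias.

\begin{corollary}[\textbf{\textit{Exact bias}}]\label{cor:bias}
For every $\varrho=(h,a)$,
\begin{multline}\label{eq:bias}
\E[\psi_{RCL}(W,\theta,\varrho)\mid\Z]=\theta-g\\
+(h-g)\sum_{q=k}^{r}\binom rq\frac{\mu_{r-q}}{\mu_r}(\pi-a)^q.
\end{multline}
In particular, if $\psi_{RCL}(W,\theta,\varrho)$ is integrable, it has mean zero as soon as $h=g$ or $a=\pi$.
\end{corollary}

Thus the score, with its true local moments, is doubly robust.

\subsection{Consistency of the RCL Estimator}\label{sec:est}
The score contains $Y^i$, which is observed only when $T=1$. The estimator of \cite[Corollary~2]{rcl} fills each missing residual with a randomly picked observed one, and averages over $R$ rounds of picks.

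To write it down, take i.i.d.\ units $m=1,\dots,N$, and let $\I=\{m:T_m=1\}$ and $N_1=|\I|$. Let $J_{m,u}$ be the unit whose residual is assigned to unit $m$ in round $u$. For $m\in\I$ we set $J_{m,u}=m$. For $m\notin\I$ the picks $J_{m,u}$ are, given all the data, independent and uniform on $\I$. Given estimates $\hat\rho=(\hat g,\hat\pi)$, put $\hat A_m=A(D_m,\Z_m;\hat\pi)$, and put $\hat\xi_j=Y_j-\hat g(\Z_j)$ for $j\in\I$. The RCL estimator is
\begin{equation}\label{eq:est}
\hat\theta=\frac1N\sum_{m=1}^N\hat g(\Z_m)
+\frac1{NR}\sum_{u=1}^R\sum_{m=1}^N\hat A_m\,\hat\xi_{J_{m,u}}.
\end{equation}
It may be defined arbitrarily on the event $N_1=0$, whose probability tends to zero.

Write $\|x\|_N^2=N^{-1}\sum_{m}x_m^2$, with functions evaluated at $\Z_1,\dots,\Z_N$. Let $\F$ be the $\sigma$-field generated by $(D_m,\Z_m)_{m\le N}$ and by a training sample independent of the $N$ units.

\begin{assumption}[Regularity]\label{as:reg}
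i) $\E[T\xi^2]<\infty$; ii) $\|\hat g-g\|_N\pto0$; iii) the $\hat A_m$ are $\F$-measurable and $\|\hat A\|_N=O_p(1)$.
\end{assumption}

\begin{theorem}[\textbf{\textit{RCL estimator}}]\label{thm:cons}
Under Assumption~\ref{as:reg}, $\hat\theta\pto\theta$ as $N\to\infty$, for any sequence $R=R_N\ge1$.
\end{theorem}

The next proposition shows that this contains the consistency claim of \cite{rcl}. For a fixed candidate $\varrho$, let
\[
e_\alpha(\varrho)=\E\big[|h-g|^{2\alpha_1}|a-\pi|^{2\alpha_2}\big],
\]
and let $e(\varrho)$ be the maximum of $e_\alpha(\varrho)$ over $1\le\|\alpha\|_1\le k+1$.

\begin{proposition}\label{prop:hyp}
Let $\hat\rho$ be fitted on the training sample. Assumption~\ref{as:reg} holds if
\begin{enumerate}
\item[(a)] $\E[Y^2]<\infty$;
\item[(b)] $e(\hat\rho)\pto0$;
\item[(c)] for some $\eta>0$, $\E|\mathbf{D}^{(1,0)}\psi_{RCL}(W,\theta,\varrho)|^4$ is bounded over the candidates with $e(\varrho)\le\eta$.
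\end{enumerate}
\end{proposition}

Consistency is claimed in \cite{rcl} under the assumptions of \cite{chern,mackey}, where the nuisance parameters are fitted on a separate sample. Condition (a) follows from the moment bound on $Y$ in \cite[Assumption~5.1]{chern}, and (c) is one case of \cite[Assumption~1.7(c)]{mackey}. Finally, \cite[Assumption~5]{rcl} requires $e_{2\alpha}(\hat\rho)\pto0$ for $1\le\|\alpha\|_1\le k$ and $Ne_\alpha(\hat\rho)\pto0$ for $\|\alpha\|_1=k+1$. This gives (b), because $e_\alpha^2\le e_{2\alpha}$.

The proof of Theorem~\ref{thm:cons} uses nothing about $\hat A$ beyond Assumption~\ref{as:reg}. It therefore also applies to \cite[Algorithm~1]{rcl}, which replaces $\mu_q$ by $\hat\mu_q=N^{-1}\sum_m(T_m-\hat\pi(\Z_m))^q$. Indeed, if $\hat\pi$ is $\F$-measurable with values in $[0,1]$, then \eqref{eq:rec} gives $|\hat A_m|\le C_r/|\hat\mu_r|$ for a constant $C_r$. So iii) holds whenever $1/\hat\mu_r=O_p(1)$.

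\section{Comparative Studies}\label{sec:compare}
\paragraph{The score}
The proof in \cite{rcl} first checks the moment condition. It then splits the derivatives into the cases $\alpha_1\ge2$, $\alpha_1=0$ and $\alpha_1=1$, and splits the last case according to whether $\alpha_2=0$. It computes the mixed derivatives, reduces their means to a triangular system, and solves the system backwards. The $k$ equations of that system are equivalent to orthogonality, so they occur in our proof as well. The saving comes from averaging before expanding. The noise $\xi$ is removed once, all the cases become coefficients of the one polynomial \eqref{eq:key}, and the equations appear in the form in which the theorem states them.

\paragraph{Related polynomials}
For $k=2$, the polynomial $\mu_r(A-1)$ is the one used in \cite{mackey}. For $k=r$, its conditional mean at $a=\pi-t$ is $t^r$, so it is the Appell polynomial of $\nu$ of degree $r$ \cite{ta}. The construction of \cite{jin} offers another route to general $k$. One would integrate and center $k-1$ times, match the result with \eqref{eq:rec}, and then return to the derivatives of the score. Identity \eqref{eq:key} needs none of these steps.

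\paragraph{The estimator}
The consistency argument in \cite{rcl} uses two lemmas, three propositions, two auxiliary estimators, the consistency theory of \cite{mackey}, and a nested decomposition of the error. It also models the picked residuals as conditionally i.i.d.\ copies of the missing ones, although \eqref{eq:est} reuses a finite pool of residuals observed at other covariate values. Our proof works with that pool directly. It has one three-term decomposition and one bound on the weights, and it lets the law of $\xi$ depend on $\Z$.

\paragraph{Double robustness}
The discussion in \cite{rcl} also calls the estimator doubly robust. This is not part of its Theorem~1. Corollary~\ref{cor:bias} proves the property for the score, but resampling can destroy it. In other words, ii) of Assumption~\ref{as:reg} cannot in general be replaced by $\hat\pi=\pi$.

\begin{example}
Let $\Z$ be uniform on $\{1/3,2/3\}$, $\pi(\Z)=\Z$ and $Y^i=0$, so that $\theta=0$. Take $(r,k)=(4,1)$, $\hat\pi=\pi$ and $\hat g=\mathbf{1}_{\{\Z=2/3\}}$. Then $\mu_4=2/27$, and $A$ equals $1/6$ or $8/3$ according as $|\nu|$ equals $1/3$ or $2/3$. Given the data, the picks contribute independent bounded terms, so $\hat\theta$ has conditional variance $O(1/N)$. The law of large numbers, applied to its conditional mean, gives
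\begin{align*}
\hat\theta&\pto\E[\hat g]-\E[TA\hat g]-\E[(1-T)A]\,\E[\hat g\mid T=1]\\
&=\tfrac12-\tfrac1{18}-\tfrac12\cdot\tfrac23=\tfrac19\neq\theta.
\end{align*}
\end{example}

\section{Conclusion}
The conditional mean of the RCL score is a polynomial in the two nuisance errors, and the RCL recursion says that its terms of degree $1$ to $k$ vanish. This proves the main theorem of \cite{rcl} and gives the exact bias. Consistency of the estimator has a separate and equally short explanation: random picking spreads the weights over the observed residuals, so their mean square stays bounded in probability. We have not studied the limiting distribution of the estimator, for which the weighted form \eqref{eq:decomp} below is a natural starting point.

\section{Appendices}\label{sec:app}
\subsection{Proofs for the Score}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:score}}]
Condition on $\Z$, and put $h=g+s$ and $a=\pi-t$ with $s,t\in\mathbb{R}$. Then $T-a=\nu+t$ and
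\[
\psi(W,\theta,\varrho)=\theta-g+s(A-1)-\xi A.
\]
Given $\Z$, the factor $A$ is a function of $T\in\{0,1\}$, so $\E[\xi A\mid\Z]=0$ by \eqref{eq:model}. The binomial theorem gives
\[
\E[(\nu+t)^j\mid\Z]=\mu_j+\sum_{q=1}^{j}\binom jq\mu_{j-q}\,t^q.
\]
Hence $\E[A-1\mid\Z]=\sum_{q=0}^r c_qt^q$ with $c_q$ as in \eqref{eq:c}, which proves \eqref{eq:key}. Taking $s=t=0$ and averaging over $\Z$ gives the moment condition.

Since $\psi$ is a polynomial in $(s,t)$, the left side of \eqref{eq:orth} is $(-1)^{\alpha_2}\alpha_1!\,\alpha_2!$ times the coefficient of $s^{\alpha_1}t^{\alpha_2}$ in \eqref{eq:key}. The monomial $st^q$ has degree $q+1$, so \eqref{eq:orth} holds if and only if $c_0=\dots=c_{k-1}=0$. The equation $c_0=0$ is $b_r=1/\mu_r$. For $1\le q<k$, the equation $c_q=0$ is \eqref{eq:rec}, because the term $j=q$ of $c_q$ is $b_q$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bias}}]
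For $q<k$ we have $c_q=0$. For $q\ge k$ only $j=r$ contributes to \eqref{eq:c}, so $c_q=\binom rq\mu_{r-q}/\mu_r$. Thus \eqref{eq:key} becomes \eqref{eq:bias}. If $h=g$ or $a=\pi$, its right side is $\theta-g$, which has mean zero.
\end{proof}

\subsection{Proofs for the Estimator}
We use Markov's inequality in its conditional form: if $X_N\ge0$ has a conditional mean that is $O_p(1)$, or $o_p(1)$, then so is $X_N$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cons}}]
Work on the event $N_1\ge1$. The total weight given to the residual of unit $j$ is
\[
w_j=\frac1R\sum_{u=1}^R\sum_{m=1}^N\hat A_m\mathbf{1}_{\{J_{m,u}=j\}},
\]
which is zero for $j\notin\I$. Let $\delta_j=\hat g(\Z_j)-g(\Z_j)$. Since $\hat\xi_j=\xi_j-\delta_j$ on $\I$,
\begin{equation}\label{eq:decomp}
\hat\theta=\frac1N\sum_{j=1}^N\big[g(\Z_j)+(1-w_j)\delta_j+w_j\xi_j\big].
\end{equation}
For distinct units $m\ne l$ and any rounds $u,v$, the probability of $J_{m,u}=J_{l,v}$ given $\F$ is $0$ if both units lie in $\I$, and $1/N_1$ otherwise. Separating $m=l$ from $m\neq l$, and using the Cauchy--Schwarz inequality, we get
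\begin{align*}
&\E\big[\|w\|_N^2\mid\F\big]\\
&\quad=\frac1{NR^2}\sum_{u,v}\sum_{m,l}\hat A_m\hat A_l\,
\Prob\{J_{m,u}=J_{l,v}\mid\F\}\\
&\quad\le\|\hat A\|_N^2+\frac{\big(\sum_m|\hat A_m|\big)^2}{NN_1}
\le\Big(1+\frac N{N_1}\Big)\|\hat A\|_N^2.
\end{align*}
As $N_1/N\pto\E[T]>0$, it follows that $\|w\|_N=O_p(1)$.

Now consider the three averages in \eqref{eq:decomp}. The first tends to $\theta$ by the law of large numbers. The second is at most $(1+\|w\|_N)\|\delta\|_N=o_p(1)$ in absolute value.

For the third, condition on $\F$ and the picks, which fixes $w$. The picks depend on the data only through $\I$, so the $\xi_j$ remain independent and centered. With $\sigma_j^2=\E[T_j\xi_j^2\mid D_j,\Z_j]$, the conditional second moment of the third average is
\[
\frac1{N^2}\sum_{j=1}^Nw_j^2\sigma_j^2\le\|w\|_N^2\,\frac{\max_{j\le N}\sigma_j^2}{N}.
\]
The $\sigma_j^2$ are identically distributed and integrable. For every $\epsilon>0$, a union bound therefore gives
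\[
\Prob\Big\{\max_{j\le N}\sigma_j^2>\epsilon N\Big\}
\le\epsilon^{-1}\E\big[\sigma_1^2\mathbf{1}_{\{\sigma_1^2>\epsilon N\}}\big]\to0.
\]
So the third average is $o_p(1)$ as well. None of the bounds depends on $R$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hyp}}]
Since $T\xi=TY-\E[TY\mid D,\Z]$, we have $\E[T\xi^2]\le\E[Y^2]$, and (a) gives i). Given the training sample, $\|\hat g-g\|_N^2$ has mean $e_{(1,0)}(\hat\rho)$, so (b) gives ii). Finally, the $\hat A_m$ are $\F$-measurable and $\mathbf{D}^{(1,0)}\psi_{RCL}=A-1$. By (b) and (c), the mean of $\|\hat A\|_N^2$ given the training sample is at most a fixed constant with probability tending to one. This gives iii).
\end{proof}

\end{document}
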